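# Mixing primal and dual facial reduction: the values inside a duality gap

Claude

*Autonomous unpublished manuscript*

## Abstract

When a conic optimization problem has neither a complementary solution nor an improving ray, its self-dual homogeneous model yields facial reduction certificates, often for the primal and the dual at once. Existing algorithms finish regularizing one side before they turn to the other. We determine what is computed when the steps are mixed. For symmetric cones, with no feasibility assumption, a real number is the final value of some mixed sequence of steps if and only if it passes a natural optimality test at every tolerance, in some fixed pair of bases. The test multiplies each residual by the variable paired with it. One implication holds for all closed convex cones, and the other fails for power cones. For feasible pairs and optimal certificates, the final value is a monotone function of a Young diagram that records the order of the steps. Every nonnegative monotone function arises from a semidefinite program, and a program of total order $4k+1$ can have $\binom{2k}{k}$ distinct values. Finally, we give programs on which the objective value along the central path of the self-dual embedding converges, from every starting point, to the value computed by alternating steps, strictly inside the gap.

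## 1 Introduction

Fix a closed convex cone $\mathcal K$ in a finite-dimensional inner-product space $\mathcal V$, a linear map $A:\mathcal V\to\mathbb R^m$, and vectors $b\in\mathbb R^m$ and $c\in\mathcal V$. Each nonempty closed convex cone $\mathcal C\subseteq\mathcal V$ then defines a pair of problems

$$
\begin{array}{llcll}
\mathbf P(\mathcal C):&\text{minimize }\langle c,x\rangle&\qquad&\mathbf D(\mathcal C):&\text{maximize }\langle b,y\rangle\\
&Ax=b,\ \ x\in\mathcal C,&&&c-A^*y=s,\ \ s\in\mathcal C^*.
\end{array}\tag{1}
$$

We write $\theta_p$ and $\theta_d$ for the optimal values when $\mathcal C=\mathcal K$. The *homogeneous model* $\mathbf H(\mathcal C)$ is the cone of points $(x,s,y,\tau,\kappa)\in\mathcal C\times\mathcal C^*\times\mathbb R^m\times\mathbb R_+^2$ with

$$
Ax=b\tau,\qquad A^*y+s=c\tau,\qquad \langle b,y\rangle-\langle c,x\rangle=\kappa .
$$

Permenter, Friberg and Andersen [13] showed that a relative interior point of $\mathbf H(\mathcal C)$ with $\tau=\kappa=0$ yields facial reduction certificates. A primal certificate shrinks $\mathcal C$, and a dual certificate shrinks $\mathcal C^*$. Their algorithm uses the primal certificate whenever there is one, and it computes $\theta_p$. Its mirror image computes $\theta_d$.

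If the duality gap is finite and positive, however, the very first solve returns *both* certificates. One can use either, solve again, and choose again. Every such run ends with a complementary solution, whose objective value we call a *mixed value*. This paper asks which numbers are mixed values, and whether they mean anything for the original problem.

The answer comes from the identity

$$
\langle c,x\rangle-\langle b,y\rangle=\langle x,s\rangle+\langle y,Ax-b\rangle+\langle x,c-A^*y-s\rangle. \tag{2}
$$

Small residuals and nearly equal objective values say little in the presence of a gap. By asymptotic duality [9] and convexity, every number in a finite gap $[\theta_d,\theta_p]$ meets these conditions to any accuracy. A stricter test expands the last two terms of (2) in coordinates and also requires each summand to be small, so that nothing cancels. We call a number *certifiable* if, in some fixed pair of bases, it passes this test at every tolerance with $x\in\mathcal K$ and $s\in\mathcal K^*$. Our main result (Theorem 3) is that

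> for a symmetric cone, the mixed values are exactly the certifiable values.

The first notion is exact and involves finitely many changes of the cone. The second is asymptotic and involves only the original cone. Table 1 places this result beside our description of the runs that use optimal certificates (Theorems 1 and 2).

| Certificates | Order of steps | Final values |
|---|---|---|
| optimal | one side first | $\theta_p$ or $\theta_d$ |
| optimal | arbitrary | a monotone function of a Young diagram |
| arbitrary | arbitrary | the certifiable values |

*Table 1: What regularization computes. The first two rows assume both problems are feasible, and the last assumes $\mathcal K$ is symmetric. The first row is known [8, 13].*

Facial reduction is due to Borwein and Wolkowicz [5]; see also [11, 19], and [1, 9] for the dual operation. Lourenço, Muramatsu and Tsuchiya [8] regularize both sides of a semidefinite program (SDP), one after the other, as in [13]. The bilateral reduction of Scott [14] acts on two domains within a single problem. All of these procedures are designed to preserve one given optimal value. Pataki [12] uses facial reduction to explain how gaps arise. We know of no earlier study of how the result depends on the order of primal and dual steps.

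Values inside the gap have been studied analytically. Luo, Sturm and Zhang [10] bound the limiting objective values in the self-dual embedding. Tsuchiya, Lourenço, Muramatsu and Okuno [17] perturb both sides of an SDP and show that the optimal value has directional limits in $[\theta_d,\theta_p]$. These limits fill the gap when both singularity degrees are one [18]. Theorem 3 adds an exact description, at any singularity degree, of the numbers that pass the test: they are the optimal values of regularized problems. The test itself is a primal-dual version of the complementary approximate KKT condition of Andreani, Martínez and Svaiter [3], with the primal variable also allowed to diverge.

The paper is organized as follows. Section 2 reviews regularization and defines mixed values. Section 3 studies the order of the steps. Section 4 proves the main theorem, and Section 5 applies it to the extended embedding.

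## 2 Background on regularization

### 2.1 Certificates and steps

A *complementary solution* for $\mathcal C$ is a primal-dual feasible triple $(x,s,y)$ with $\langle c,x\rangle=\langle b,y\rangle$. This common number is its *value*. The subspaces

$$
\mathcal N_p:=\{-A^*y:\langle b,y\rangle=0\},\qquad \mathcal N_d:=\{x: Ax=0,\ \langle c,x\rangle=0\}
$$

are orthogonal to each other.

**Definition 1.** A *primal certificate* for $\mathcal C$ is a vector $z\in\mathcal C^*\cap\mathcal N_p$ with $z\notin\mathcal C^\perp$. The corresponding *primal step* replaces $\mathcal C$ by $\mathcal C\cap z^\perp$. A *dual certificate* is a vector $z\in\mathcal C\cap\mathcal N_d$ with $z\notin(\mathcal C^*)^\perp$. The corresponding *dual step* replaces $\mathcal C$ by $(\mathcal C^*\cap z^\perp)^*=\operatorname{cl}(\mathcal C+\mathbb Rz)$. A certificate is *optimal* if it exposes the smallest face among certificates of its kind.

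We use the following results.

**Proposition 1** ([13, Proposition 1, Corollaries 1 and 2]).

1. *A feasible problem $\mathbf P(\mathcal C)$ satisfies Slater's condition if and only if there is no primal certificate. The same holds for $\mathbf D(\mathcal C)$ and dual certificates.*
2. *Let $(x,s,y,\tau,\kappa)\in\operatorname{relint}\mathbf H(\mathcal C)$. Then $\tau>0$ if and only if a complementary solution exists. If $\kappa>0$, one of the problems is infeasible. If $\tau=\kappa=0$, a certificate exists; moreover, $s$ (resp. $x$) is an optimal primal (resp. dual) certificate whenever one of that kind exists.*

**Lemma 1.** *Let a step take $\mathcal C$ to $\mathcal C'$.*

1. *Feasible points of $\mathbf P(\mathcal C)$ and $\mathbf D(\mathcal C)$ remain feasible, and $\mathbf H(\mathcal C)\subseteq\mathbf H(\mathcal C')$.*
2. *We have $\operatorname{span}\mathcal C'\subseteq\operatorname{span}\mathcal C$ and $\operatorname{span}\mathcal C'^*\subseteq\operatorname{span}\mathcal C^*$, and one inclusion is strict. Hence at most $\dim\mathcal V$ consecutive steps are possible.*

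*Proof.* For a primal step, $\mathcal C'=\mathcal C\cap z^\perp$ and $\mathcal C'^*=\operatorname{cl}(\mathcal C^*+\mathbb Rz)$, where $z\in\mathcal C^*\setminus\mathcal C^\perp$. Every solution of $Ax=b\tau$ is orthogonal to $z$. This gives the inclusions, and dual steps are symmetric. Finally, $\dim\mathcal C+\dim\mathcal C^*$ always lies between $\dim\mathcal V$ and $2\dim\mathcal V$. $\square$

### 2.2 Mixed values

**Definition 2.** A *regularization sequence* is a list $\mathcal K=\mathcal C_0,\dots,\mathcal C_h$, with $h\ge0$, in which each cone arises from the previous one by a primal or dual step. A number $v\in\mathbb R$ is a *mixed value* if some such $\mathcal C_h$ has a complementary solution of value $v$.

By Lemma 1, a complementary solution survives all later steps, and so does a point with $\kappa>0$. We may therefore stop as soon as either appears. Thus the mixed values are the possible finite outputs of the algorithm in [13] when the side and the certificate are chosen freely. If both problems are feasible, then $\kappa>0$ never occurs, and every run ends with a mixed value in $[\theta_d,\theta_p]$.

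## 3 The order of the steps

In this section $\mathbf P(\mathcal K)$ and $\mathbf D(\mathcal K)$ are feasible. We study runs that use optimal certificates, which are the ones supplied by the relative interior of the homogeneous model.

### 3.1 Schedules and diagrams

Optimal primal and dual steps are given by the operators

$$
\Pi(\mathcal C)=\mathcal C\cap(\mathcal C^*\cap\mathcal N_p)^\perp,\qquad
\Delta(\mathcal C)=\operatorname{cl}\big(\mathcal C+\operatorname{span}(\mathcal C\cap\mathcal N_d)\big).
$$

Each operator fixes $\mathcal C$ exactly when there is no certificate of its kind.

Choose $\ell$ so that no regularization sequence has more than $\ell$ steps of either kind; $\ell=\dim\mathcal V$ always works. A *schedule* is a word with $\ell$ letters $P$ and $\ell$ letters $D$. Label the letters $P_\ell,\dots,P_1$ and $D_\ell,\dots,D_1$ from left to right, and put

$$
\lambda=\{(i,j):P_i\text{ precedes }D_j\}.
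$$

If $(i,j)\in\lambda$, then $(i',j')\in\lambda$ for all $i'\ge i$ and $j'\le j$. We call such subsets of $\{1,\dots,\ell\}^2$ *diagrams*. Up to a reflection they are the Young diagrams in a square, and they correspond bijectively to the $\binom{2\ell}{\ell}$ schedules.

Let $\mathcal K_\lambda$ be the cone obtained from $\mathcal K$ by reading the schedule from left to right, applying $\Pi$ for $P$ and $\Delta$ for $D$. Every run with optimal certificates is an initial segment of a schedule.

**Theorem 1.** *Let $\mathcal K$ be a closed convex cone, and suppose both problems are feasible. Each $\mathcal K_\lambda$ has a complementary solution. Its value $\theta(\lambda)$ satisfies*

$$
\theta(\emptyset)=\theta_d,\qquad \theta(\{1,\dots,\ell\}^2)=\theta_p,\qquad \theta(\lambda)\le\theta(\lambda')\ \text{ whenever }\lambda\subseteq\lambda'.
$$

*Proof.* Since $\mathcal N_p\perp\mathcal N_d$,

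$$
\Pi(\mathcal C)\cap\mathcal N_d=\mathcal C\cap\mathcal N_d,\qquad \Delta(\mathcal C)^*\cap\mathcal N_p=\mathcal C^*\cap\mathcal N_p. \tag{3}
$$

Also $\Delta(\mathcal C)^\perp=\mathcal C^\perp$, so $\Delta$ does not change the set of primal certificates. Hence, once $\Pi$ acts trivially, it does so for the rest of the schedule. By the choice of $\ell$, no primal certificate remains after the last letter $P$. The same holds for dual certificates. Lemma 1 and Proposition 1 now give a complementary solution for $\mathcal K_\lambda$.

For $\mathcal C=\Pi^\ell(\mathcal K)$, the problem $\mathbf P(\mathcal C)$ has value $\theta_p$ and satisfies Slater's condition. So $\mathbf D(\mathcal C)$ also has value $\theta_p$. Later steps preserve the feasible points of both problems, so the full diagram has value $\theta_p$. The empty diagram is symmetric.

For monotonicity, set $U=\operatorname{span}(\mathcal C\cap\mathcal N_d)$ and $W=(\mathcal C^*\cap\mathcal N_p)^\perp$. Then $U\subseteq W$, and (3) gives

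$$
\Delta(\Pi(\mathcal C))=\operatorname{cl}((\mathcal C\cap W)+U)\subseteq\operatorname{cl}(\mathcal C+U)\cap W=\Pi(\Delta(\mathcal C)).
$$

Both operators preserve inclusion. Replacing an adjacent pair $DP$ by $PD$ therefore shrinks the final cone, and it cannot lower the primal value. This replacement adds one cell to the diagram, and $\lambda'$ is reached from $\lambda$ by such replacements. $\square$

### 3.2 Every monotone function occurs

Theorem 1 says that a duality gap is the accumulated failure of $\Pi$ and $\Delta$ to commute. The next result shows that monotonicity is the only restriction on the intermediate values, apart from a normalization of sign.

**Theorem 2.** *Let $k\ge1$.*

1. *For every nonnegative monotone function $\varphi$ on the diagrams in $\{1,\dots,k\}^2$, there is a feasible primal-dual SDP pair with $\ell=k$ and $\theta=\varphi$.*
2. *For all numbers $a_{ij}\ge0$, there is a feasible pair over $\mathbb S_+^{2k+1}\times\mathbb S_+^{2k}$ with $\ell=k$ and $\theta(\lambda)=\sum_{(i,j)\in\lambda}a_{ij}^2$. In particular, all $\binom{2k}{k}$ values can be distinct.*

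*In both cases, all schedules can be carried out with the same $2k$ certificates.*

*Proof.* We use two chains of equations of the kind used by Sturm [16] to obtain high singularity degree. Index $X\in\mathbb S^{2k+1}$ by $-k,\dots,k$, write $E_{ij}$ for the matrix units, and put $Z_{ij}=X_{-i,j}$ for $1\le i,j\le k$. Consider

$$
\begin{array}{ll}
\text{minimize}&\langle g,u\rangle\\
\text{subject to}&X_{00}=1,\quad X_{-k,-k}=0,\quad X_{ll}=X_{l-1,l+1}\ \ (0<|l|<k),\\
&Bu+F(Z)=b',\qquad (X,u)\in\mathbb S_+^{2k+1}\times\mathcal K'.
\end{array}\tag{4}
$$

Here $\mathcal K'$ is an orthant or a semidefinite cone, $g\in\mathcal K'$, and the linear maps $B,F$ satisfy:

- (a) $B$ is onto, and $Bu^\circ=b'$ for some $u^\circ\in\operatorname{int}\mathcal K'$;
- (b) if $u\in\mathcal K'$, $\langle g,u\rangle=0$ and $Bu\in\operatorname{range}F$, then $u=0$.

The point $(E_{00},u^\circ)$ is primal feasible, and $y=0$ is dual feasible. The homogeneous equations on $X$ read $\langle G_l,X\rangle=0$, where $G_{-k}=E_{-k,-k}$ and

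$$
G_l=E_{ll}-\tfrac12(E_{l-1,l+1}+E_{l+1,l-1})\qquad(0<|l|<k).
$$

*The possible steps.* We claim that primal steps remove the indices $-k,\dots,-1$ one at a time, and dual steps remove $k,\dots,1$. More precisely, when $I=\{-i,\dots,j\}$ remains, the current cone $\mathcal C$ is described as follows. We have $u\in\mathcal K'$ and $X_{II}\succeq0$. Any other entry of $X$ is zero if the first of its indices to be removed was negative, and is free otherwise. The dual cone has the same description with "zero" and "free" exchanged. We argue by induction.

Let $(S,u')\in\mathcal C^*\cap\mathcal N_p$. This vector is orthogonal to $(E_{00},u^\circ)$, so $S_{00}=0$ and $u'=0$. Since $B$ is onto, the multipliers of the last equation in (4) vanish, and $S$ is a combination of the $G_l$.

A zero diagonal entry of $S_{II}$ forces a zero row of $S_{II}$. Working outward from index $0$ with $S_{ll}=-2S_{l-1,l+1}$, we obtain $S_{ll}=0$ for $-i<l<j$. Also $S_{jj}=0$. This is clear for $j\in\{0,k\}$, and otherwise it holds because entry $(j-1,j+1)$ is zero in $\mathcal C^*$. Thus $S_{II}$ is a multiple of $E_{-i,-i}$, and it is zero if $i=0$. Conversely, $(G_{-i},0)$ is a certificate if $i\ge1$.

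Now let $(X,u)\in\mathcal C\cap\mathcal N_d$. Then $u=0$ by (b), and $X_{00}=0$. The same argument shows that $X_{II}$ is a multiple of $E_{jj}$, and is zero if $j=0$. A certificate is given by $E_{kk}$ if $j=k$, and by $E_{jj}+E_{j-1,j+1}+E_{j+1,j-1}$ if $0<j<k$. This proves the claim.

In $\mathcal K_\lambda$, the entry $Z_{ij}$ is therefore zero for $(i,j)\in\lambda$ and free otherwise. Any such $Z$ extends to a matrix satisfying the equations on $X$: take $X_{00}=1$ and set all entries outside $Z$ and $Z^T$ to zero. Hence

$$
\theta(\lambda)=\min\{\langle g,u\rangle: Bu+F(Z)=b',\ u\in\mathcal K',\ Z=0\text{ on }\lambda\}.
$$

*Statement 1.* Minimize $t\ge0$ subject to $-1\le Z_{ij}\le1$ and

$$
t\ge\varphi(\nu)\Big(1-\sum_{(i,j)\in\nu}Z_{ij}\Big)\quad\text{for every diagram }\nu .
$$

Let $u$ consist of $t$ and the slacks. Conditions (a) and (b) hold. If $Z=0$ on $\lambda$, then $t\ge\varphi(\lambda)$. Setting $Z=1$ off $\lambda$ attains $\max_{\nu\subseteq\lambda}\varphi(\nu)=\varphi(\lambda)$.

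*Statement 2.* Minimize $\operatorname{tr}W_2$ subject to

$$
u=\begin{pmatrix}W_1&Y\\Y^T&W_2\end{pmatrix}\in\mathbb S^{2k}_+,\qquad W_1=I_k,\qquad Y_{ij}+a_{ij}Z_{ij}=a_{ij}. \tag{5}
$$

Again (a) and (b) hold. For fixed $Z$, the minimum is $\sum a_{ij}^2(1-Z_{ij})^2$, which gives the formula. Taking the $a_{ij}$ to be distinct powers of two makes all values distinct. $\square$

Certificates that are not optimal can produce infinitely many values.

**Example 1.** Minimize $(1-X_{13})^2+X_{23}^2$ over $X\in\mathbb S^3_+$ with $X_{11}=X_{12}=X_{22}=0$, modeling the objective by a second block as in (5). Here $\theta_p=1$ and $\theta_d=0$. Let $a,a'$ be an orthonormal basis of $\mathbb R^2\times\{0\}$. Take a primal step with $aa^T$, a dual step with $E_{33}$, and a primal step with $a'a'^T$. The only remaining restriction on $(X_{13},X_{23})$ is $a_1X_{13}+a_2X_{23}=0$, and the value is $a_1^2$. So every point of the gap is a mixed value.

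## 4 Mixed values and an optimality test

We now drop the feasibility assumption. Fix bases $(g_j)$ of $\mathcal V$ and $(f_i)$ of $\mathbb R^m$. For a triple $(x,s,y)$, write $x=\sum\xi_jg_j$ and $y=\sum\eta_if_i$, and define the residuals

$$
p_i=\langle f_i,Ax-b\rangle,\qquad q_j=\langle g_j,c-A^*y-s\rangle .
$$

The right side of (2) equals $\langle x,s\rangle+\sum\eta_ip_i+\sum\xi_jq_j$. Put

$$
\operatorname{err}(x,s,y)=|\langle x,s\rangle|+\sum_i(1+|\eta_i|)|p_i|+\sum_j(1+|\xi_j|)|q_j| .
$$

**Definition 3.** A number $v\in\mathbb R$ is *certifiable in these bases* if some sequence in $\mathcal K\times\mathcal K^*\times\mathbb R^m$ satisfies $\operatorname{err}(x,s,y)\to0$ and $\langle c,x\rangle\to v$. It is *certifiable* if this holds for some pair of bases.

By (2), such a sequence also has $\langle b,y\rangle\to v$. The bases do not vary along the sequence.

**Theorem 3.**

1. *For any closed convex cone $\mathcal K$, every mixed value is certifiable.*
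2. *If $\mathcal K$ is symmetric, every certifiable value is a mixed value.*

### 4.1 From steps to sequences

*Proof of Theorem 3, statement 1.* Let $\mathcal C_0,\dots,\mathcal C_h$ yield the value $v$. By Lemma 1, the primal certificates used before step $i$ lie in $\mathcal C_{i-1}^\perp$, whereas a primal certificate used at step $i$ does not. So the primal certificates are linearly independent, and likewise the dual ones.

Write each primal certificate as $-A^*f$ with $\langle b,f\rangle=0$, and extend these vectors $f$ to a basis of $\mathbb R^m$. Extend the dual certificates to a basis of $\mathcal V$.

We show by backward induction that $v$ is certifiable in these bases with $\mathcal C_i$ in place of $\mathcal K$. For $i=h$, use the complementary solution. For the inductive step, let $(x,s,y)\in\mathcal C_i\times\mathcal C_i^*\times\mathbb R^m$.

Suppose step $i$ is primal, with certificate $z=-A^*f_1$. Then $x\in\mathcal C_{i-1}$ and $p_1=-\langle z,x\rangle=0$. Since $\mathcal C_i^*=\operatorname{cl}(\mathcal C_{i-1}^*+\mathbb Rz)$, there are points $s'$ arbitrarily close to $s$, and numbers $t$, with $s'+tz\in\mathcal C_{i-1}^*$. Moreover,

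$$
\operatorname{err}(x,\,s'+tz,\,y+tf_1)=\operatorname{err}(x,s',y).
$$

Indeed, the residuals and the complementarity term are unchanged, and the only altered coordinate $\eta_1$ multiplies $p_1=0$. The right side tends to $\operatorname{err}(x,s,y)$ as $s'\to s$.

Suppose step $i$ is dual, with certificate $g_1$. Then $s\in\mathcal C_{i-1}^*$ and $q_1=-\langle g_1,s\rangle=0$. Choose $x'$ close to $x$, and $t$, with $x'+tg_1\in\mathcal C_{i-1}$. Adding $tg_1$ changes neither the error nor the objective value, so the same argument applies. $\square$

### 4.2 Symmetric cones

For the converse, let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal V$ with rank $n$ and identity $e$. We use the trace inner product. This loses no generality, since $c$, $s$ and $A^*y$ enter our definitions only as linear functionals.

For an idempotent $f$, put $\mathcal V(f)=\{x:f\circ x=x\}$ and $\mathcal K(f)=\mathcal K\cap\mathcal V(f)$. Orthogonal idempotents $e_i$ summing to $e$ give the orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$, with components $x_{ij}$. For semidefinite matrices, the $e_i$ are orthogonal projections and the $x_{ij}$ are the blocks of $x$. We use the following standard facts [6, Chapters II–IV].

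- **(F1)** If $f=\sum_{i\in I}e_i$, then $\mathcal V(f)=\bigoplus_{i,j\in I}\mathcal V_{ij}$ is a Euclidean Jordan algebra with cone $\mathcal K(f)$. Orthogonal projection onto it maps $\mathcal K$ into $\mathcal K(f)$, and $\operatorname{int}\mathcal K$ into $\operatorname{relint}\mathcal K(f)$.
- **(F2)** Each $z\in\mathcal K$ lies in $\operatorname{relint}\mathcal K(f)$ for a unique idempotent $f$, its *support*, and $\mathcal K\cap z^\perp=\mathcal K(e-f)$. In particular, if $x\in\mathcal K$ and $x_{ii}=0$, then $x_{ij}=0$ for all $j$.
- **(F3)** For $d_i>0$, the map $Tx=\sum_{i\le j}x_{ij}/\sqrt{d_id_j}$ is a self-adjoint automorphism of $\mathcal K$, and $(Tx)^{-1}=T^{-1}x^{-1}$ on $\operatorname{int}\mathcal K$.
- **(F4)** On $\operatorname{int}\mathcal K$, we have $\nabla\log\det x=x^{-1}$ and $\langle x,x^{-1}\rangle=n$.

The next lemma is a two-sided version of the echelon form of Liu and Pataki [7].

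**Lemma 2.** *Let $e_1,\dots,e_{h+1}$ be orthogonal idempotents summing to $e$, with $e_1,\dots,e_h\ne0$. Partition $\{1,\dots,h\}$ into sets $P$ and $D$, and put $\mathcal R_i=\bigoplus_{j\ge i}\mathcal V_{ij}$. Suppose there are vectors*

$$
z^i\in\mathcal N_p\cap\Big(\operatorname{relint}\mathcal K(e_i)+\sum_{j<i,\ j\in P}\mathcal R_j\Big)\quad(i\in P),
$$

$$
z^i\in\mathcal N_d\cap\Big(\operatorname{relint}\mathcal K(e_i)+\sum_{j<i,\ j\in D}\mathcal R_j\Big)\quad(i\in D).
$$

*Then the cones*

$$
\mathcal C_i=\mathcal K(e_{i+1}+\dots+e_{h+1})+\sum_{j\le i,\ j\in D}\mathcal R_j\qquad(0\le i\le h)
$$

*form a regularization sequence. The dual cone $\mathcal C_i^*$ is given by the same formula with $P$ in place of $D$.*

*Proof.* The formula for $\mathcal C_i^*$ follows from (F1) and orthogonality. For $i\in P$, it shows that $z^i\in\mathcal C_{i-1}^*$. Applying (F2) in $\mathcal V(e_i+\dots+e_{h+1})$ gives $\mathcal C_{i-1}\cap(z^i)^\perp=\mathcal C_i\neq\mathcal C_{i-1}$. The case $i\in D$ is symmetric. $\square$

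### 4.3 Scaled limits

We must extract exact certificates from a sequence whose components grow and decay at many rates. The tool is passage to leading terms, as in tropical geometry; see [2] for spectrahedra. We suppress the sequence index throughout.

Let $E=\bigoplus_aE_a$ be an orthogonal decomposition of a finite-dimensional space, and let $L\subseteq E$ be a fixed subspace. Give each $E_a$ a *weight* $\omega_a$, which is a sequence of positive numbers. Assume that every ratio of two weights converges in $[0,\infty]$. We write $\omega\prec\omega'$ if $\omega/\omega'\to0$, and $\omega\asymp\omega'$ if the limit is positive and finite.

A *scaled limit of $L$* is a limit of vectors $(u_a/\omega_a)_a$ with $u\in L$. A *scaled limit of $L^\perp$* is a limit of vectors $(\omega_au'_a)_a$ with $u'\in L^\perp$.

**Lemma 3.** *Let $\hat u$ and $\hat u'$ be scaled limits of $L$ and $L^\perp$. Fix one of the weights $\omega$, called the level, and put $\gamma_a=\lim\omega_a/\omega$.*

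1. *Some $\bar u\in L$ satisfies $\bar u_a=\gamma_a\hat u_a$ whenever $\gamma_a<\infty$.*
2. *Some $\bar u'\in L^\perp$ satisfies $\bar u'_a=\hat u'_a/\gamma_a$ whenever $\gamma_a>0$, where $1/\infty=0$.*
3. *We have $\sum_{a:\,\omega_a\asymp\omega}\langle\hat u_a,\hat u'_a\rangle=0$.*

*Proof.* Project $u/\omega$ onto the summands with $\gamma_a<\infty$. The projections converge to $(\gamma_a\hat u_a)$, and the projection of $L$ is closed. This proves the first statement. The second follows in the same way from $\omega u'$. The third is the equation $\langle\bar u,\bar u'\rangle=0$. $\square$

We apply this with $E=\mathcal V\times\mathbb R^r$. The summand $\mathcal V_{ij}$ has weight $\sqrt{d_id_j}$, where $d_1\succ d_2\succ\cdots$. The $l$-th coordinate of $\mathbb R^r$ has weight $\rho_l$.

**Lemma 4.** *Let $(\hat w,\hat\zeta)$ and $(\hat z,\hat\zeta')$ be scaled limits, one of $L$ and the other of $L^\perp$, in either order. Suppose $\hat w_{ii}\in\operatorname{relint}\mathcal K(e_i)$ for all $i$, and $0\ne\hat z\in\mathcal K$. If $i$ is the first or the last index with $\hat z_{ii}\ne0$, then $\hat\zeta'_l\ne0$ for some $l$ with $\rho_l\asymp d_i$.*

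*Proof.* Apply Lemma 3(3) at level $d_i$. Any summand $\mathcal V_{jj'}\ne\mathcal V_{ii}$ at this level has $j<i<j'$, so $\hat z_{jj'}=0$ by (F2). The contribution of $\mathcal V$ is therefore $\langle\hat w_{ii},\hat z_{ii}\rangle>0$. It must be canceled by coordinates of $\mathbb R^r$ at the same level. $\square$

The key step is that a *fixed* Peirce decomposition suffices to make both $L$ and $L^\perp$ strictly feasible in the limit. The decay rates of eigenvalues along a log-det path were related to facial reduction, on one side, in [15].

**Lemma 5.** *Suppose $L$ and $L^\perp$ both meet $\operatorname{int}\mathcal K\times\mathbb R^r$, and let $\rho_1,\dots,\rho_r$ be any positive sequences. After passing to a subsequence, there are nonzero orthogonal idempotents $e_i$ summing to $e$, and sequences $d_1\succ d_2\succ\cdots$, such that $L$ and $L^\perp$ both have a scaled limit in $\operatorname{int}\mathcal K\times\mathbb R^r$.*

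*Proof.* For each term of the sequence, minimize

$$
-\log\det w+\tfrac12\sum_l(\zeta_l/\rho_l)^2\quad\text{over }(w,\zeta)\in L,\ w\in\operatorname{int}\mathcal K .
$$

Pairing with a point of $L^\perp\cap(\operatorname{int}\mathcal K\times\mathbb R^r)$ shows that $\|w\|\le\text{const}\cdot\|\zeta\|$ on this set. So a minimizer exists. By (F4), it satisfies

$$
\big(w^{-1},(-\zeta_l/\rho_l^2)_l\big)\in L^\perp,\qquad\text{and hence}\qquad\sum_l(\zeta_l/\rho_l)^2=n. \tag{6}
$$

We define the idempotents recursively. Suppose $f=e-e_1-\dots-e_{i-1}$ is nonzero. Let $d_i>0$ be the trace of the projection of $w$ onto $\mathcal V(f)$. Along a subsequence, this projection divided by $d_i$ converges to a nonzero point of $\mathcal K(f)$. Let $e_i$ be the support of that point. The recursion ends after at most $n$ steps. By construction, $d_{i+1}\prec d_i$, and $w_{ii}/d_i$ converges to a point of $\operatorname{relint}\mathcal K(e_i)$.

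With $T$ as in (F3), the points $Tw\in\mathcal K$ have bounded trace. Pass to a subsequence on which $Tw$, all $\zeta_l/\rho_l$, and all ratios of weights converge. This gives a scaled limit $(\hat w,\hat\zeta)$ of $L$ with $\hat w_{ii}\in\operatorname{relint}\mathcal K(e_i)$.

The scaled form of the vector in (6) is $\big((Tw)^{-1},(-\zeta_l/\rho_l)_l\big)$. If $(Tw)^{-1}$ were unbounded, we could divide by its norm and obtain, along a subsequence, a scaled limit $(\hat z,0)$ of $L^\perp$ with $0\ne\hat z\in\mathcal K$. This contradicts Lemma 4. Hence $\hat w\in\operatorname{int}\mathcal K$, and $(\hat w^{-1},-\hat\zeta)$ is a scaled limit of $L^\perp$. $\square$

### 4.4 From sequences to steps

*Proof of Theorem 3, statement 2.* Take bases and a sequence $(x,s,y)$ that certify $v$.

*The subspaces.* Homogenize the residuals by setting

$$
p_i=\langle f_i,Ax-b\tau\rangle,\qquad q_j=\langle g_j,c\tau'-A^*y-s\rangle .
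$$

With $r=\dim\mathcal V+m+2$, define

$$
\begin{aligned}
L&=\{(x;\ \xi,\ p,\ \tau,\ -\langle c,x\rangle):x\in\mathcal V,\ \tau\in\mathbb R\},\\
L'&=\{(s;\ q,\ \eta,\ \langle b,y\rangle,\ \tau'):s\in\mathcal V,\ y\in\mathbb R^m,\ \tau'\in\mathbb R\}.
\end{aligned}
$$

The inner product of two such vectors is

$$
\langle x,s\rangle+\langle x,c\tau'-A^*y-s\rangle+\langle y,Ax-b\tau\rangle+\tau\langle b,y\rangle-\tau'\langle c,x\rangle=0 .
$$

Counting dimensions gives $L'=L^\perp$. Both subspaces project onto $\mathcal V$, so they satisfy the hypothesis of Lemma 5.

*The weights.* Choose positive numbers $\varepsilon\to0$ with $\operatorname{err}(x,s,y)\le\varepsilon^2$. Give the four groups of coordinates of $\mathbb R^r$ the weights

$$
\frac{1+|\xi_j|}{\varepsilon}\to\infty,\qquad \frac{\varepsilon}{1+|\eta_i|}\to0,\qquad 1,\qquad 1,
$$

evaluated along the given sequence. Apply Lemma 5, and let $\hat w,\hat w'\in\operatorname{int}\mathcal K$ be the $\mathcal V$-components of the resulting scaled limits of $L$ and $L^\perp$.

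*The limit of the given sequence.* With $\tau=\tau'=1$, the given sequence defines points of $L$ and $L^\perp$. Their scaled $\mathbb R^r$-components tend to $(0,0,1,-v)$ and $(0,0,v,1)$.

Their scaled $\mathcal V$-components $Tx$ and $T^{-1}s$ are bounded. Indeed, by orthogonality, $Tx\in\mathcal K$ has bounded inner product with a sequence converging to $\hat w'\in\operatorname{int}\mathcal K$. The same holds for $T^{-1}s$ and $\hat w$. Along a subsequence, we thus obtain scaled limits

$$
(\hat x;\,0,0,1,-v)\ \text{ of }L,\qquad(\hat s;\,0,0,v,1)\ \text{ of }L^\perp,\qquad \hat x,\hat s\in\mathcal K. \tag{7}
$$

At most one index has $d_i\asymp1$. Let $e_*$ be its idempotent; if there is none, adjoin $e_*=0$ with scale $1$. The nonzero $\mathbb R^r$-coordinates in (7) all have weight $1$. Lemma 4 and (F2) therefore give

$$
\hat x,\ \hat s\in\mathcal K(e_*). \tag{8}
$$

*The order of the steps.* Every other scale $d_i$ tends to $0$ or to $\infty$. Put $i\in P$ in the first case and $i\in D$ in the second. After passing to a subsequence, renumber these indices as $1,\dots,h$ so that $|\log d_i|$ is nonincreasing in $i$, and set $e_{h+1}=e_*$. For all late terms of the sequence and all $j\ge i$,

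$$
d_id_j\le1\ \text{ if } i\in P,\qquad d_id_j\ge1\ \text{ if } i\in D. \tag{9}
$$

The ratio of two distinct scales tends to $0$ or $\infty$. Hence, for $j>i$,

$$
d_j\succ d_i\ \text{ if } i\in P,\qquad d_j\prec d_i\ \text{ if } i\in D. \tag{10}
$$

*The certificates.* Let $i\in D$. Apply Lemma 3(1) at level $d_i$ to the scaled limit with component $\hat w$, and let $z^i$ be the $\mathcal V$-component of the resulting point of $L$. The last three groups of coordinates have weights $\prec d_i$, so they vanish at this point. That is, $z^i\in\mathcal N_d$.

By (9), $z^i$ vanishes on $\mathcal R_j$ for $j\in P$. By (10), it vanishes on $\mathcal V_{jj'}$ for $j,j'\ge i$, except that $z^i_{ii}=\hat w_{ii}\in\operatorname{relint}\mathcal K(e_i)$. So $z^i$ has the form required in Lemma 2.

Let $i\in P$. Apply Lemma 3(2) at level $d_i$ to the scaled limit with component $\hat w'$. The resulting point of $L^\perp$ has $q=0$, $\langle b,y\rangle=0$ and $\tau'=0$, so its $\mathcal V$-component $z^i$ lies in $\mathcal N_p$. By (9), $z^i$ vanishes on $\mathcal R_j$ for $j\in D$. By (10), its only nonzero component with both indices at least $i$ is $\hat w'_{ii}$.

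Lemma 2 now yields a regularization sequence $\mathcal C_0,\dots,\mathcal C_h$.

*The complementary solution.* Apply Lemma 3(1) at level $1$ to the first limit in (7). We obtain a point of $L$ with $p=0$, $\tau=1$ and last coordinate $-v$. Its $\mathcal V$-component $\bar x$ thus satisfies $A\bar x=b$ and $\langle c,\bar x\rangle=v$. By (8) and (9), $\bar x$ vanishes on $\mathcal R_i$ for $i\in P$, and its component in $\mathcal V(e_*)$ is a positive multiple of $\hat x$. Hence $\bar x\in\mathcal C_h$.

In the same way, Lemma 3(2) at level $1$, applied to the second limit in (7), gives $\bar s\in\mathcal C_h^*$ and $\bar y$ with $c-A^*\bar y=\bar s$ and $\langle b,\bar y\rangle=v$. So $v$ is a mixed value. $\square$

### 4.5 Fixed bases and other cones

Example 1 and Theorem 3 show that the certifiable values can fill an interval. Any single pair of bases is much more selective.

**Proposition 2.** *If $\mathcal K$ is semialgebraic, only finitely many numbers are certifiable in a given pair of bases. For an SDP of total order $4k+1$, there can be $\binom{2k}{k}$ of them.*

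*Proof.* We use standard facts from real algebraic geometry [4]. The set in question is semialgebraic by quantifier elimination, so it suffices to show that it is countable.

For each $v$ in the set, semialgebraic choice gives a curve of triples, defined for large $t$, with $\operatorname{err}+|\langle c,x\rangle-v|\le1/t$. Each function $1+|\xi_j|$ and $1+|\eta_i|$ is asymptotic to a positive multiple of a rational power of $t$. Suppose the curves for $v$ and $v'$ have the same exponents. Applying (2) to $(x,s',y')$ gives

$$
\langle c,x\rangle-\langle b,y'\rangle\ge\sum_i\eta_i'p_i+\sum_j\xi_jq_j'=O(1/t).
$$

So $v\ge v'$, and $v=v'$ by symmetry. There are only countably many exponent vectors, which proves the first claim.

The bases built in Section 4.1 depend only on the set of certificates used. The second claim therefore follows from Theorem 2. $\square$

The symmetry hypothesis in Theorem 3 cannot be dropped.

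**Example 2 (Power cones).** Let $\mathcal P_\alpha=\{(u,r,z):u,r\ge0,\ u^\alpha r^{1-\alpha}\ge|z|\}$, which is contained in its dual cone. Consider

$$
\begin{array}{ll}
\text{minimize}&t_1+t_2\\
\text{subject to}&u_1-u_2=0,\quad r_1+r_2=0,\quad z_1+t_1=1,\quad z_2+t_2=1,\\
&(u_1,r_1,z_1;\,u_2,r_2,z_2;\,t_1,t_2)\in\mathcal P_{1/3}\times\mathcal P_{2/3}\times\mathbb R^2_+.
\end{array}
$$

Up to scaling, the only primal certificate is $(0,1,0;0,1,0;0,0)$, and the only dual certificate is $(1,0,0;1,0,0;0,0)$. Either step produces a linear program, with value $2$ or $0$ respectively. So the mixed values are $0$ and $2$.

On the other hand, let $t\to\infty$ in

$$
x=(t,0,0;\ t,t^{-2},1;\ 1,0),\qquad s=(t^{-2},t,-1;\ 0,t,0;\ 0,1),\qquad y=(0,-t,1,0).
$$

The variables are $O(t)$, the residuals are $O(t^{-2})$, and $\langle x,s\rangle=2/t$. Hence the value $1$ is certifiable in every pair of bases.

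## 5 Limits of the extended embedding

Let $\mathcal K$ be symmetric and let $A$ be onto. Feasible points of the extended embedding [20], [13, Section 3.3] satisfy

$$
\begin{gathered}
Ax-b\tau=\mu r_p,\qquad c\tau-A^*y-s=\mu r_d,\\
\langle b,y\rangle-\langle c,x\rangle-\kappa=\mu r_g,\qquad \langle x,s\rangle+\tau\kappa=\alpha\mu .
\end{gathered}\tag{11}
$$

Here $\mu$ is the embedding variable, and the constants $r_p,r_d,r_g$ and $\alpha>0$ depend on the starting point. All variables remain bounded as $\mu\to0$.

Call a sequence of feasible points *centered* if $\mu\downarrow0$ and $\tau\kappa\ge\gamma\mu>0$ for a constant $\gamma$. This includes sequences on the central path. A solver reports the triple $(x,s,y)/\tau$, and $\kappa/\tau$ measures the difference between its objective values.

**Corollary 1.** *Let $\mathcal K$ be symmetric and $A$ onto. Along any centered sequence with $\kappa/\tau\to0$, every finite accumulation point of $\langle c,x\rangle/\tau$ is a mixed value.*

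*Proof.* By (11) and boundedness, the error of $(x,s,y)/\tau$ is $O(\mu/\tau^2)$ in any pair of bases. Since $\mu/\tau^2\le\kappa/(\gamma\tau)\to0$, Theorem 3 applies. $\square$

**Example 3.** After an orthogonal change of basis, Example 6 of [13] minimizes $X_{11}$ subject to $X_{11}+2X_{23}=1$, $X_{22}=0$ and $X\in\mathbb S^3_+$. Its only certificates are the multiples of $E_{22}$ (primal) and $E_{33}$ (dual). One step with either gives a complementary solution, of value $1$ or $0$ respectively. The number $0.3148$ computed in [13] is therefore not certifiable. This agrees with the ratio $\kappa/\tau\approx0.13$ in that experiment.

The ratio $\kappa/\tau$ does not always give such a warning.

**Example 4 (The central path selects the alternating value).** Take (4) and (5) with $k\ge2$, $a_{ii}=0$, and $a_{ij}=1$ for $i\ne j$. Then $\theta_d=0$ and $\theta_p=k(k-1)$. The schedule $DPDP\cdots DP$ has diagram $\{i>j\}$ and value $v=k(k-1)/2$. We show that, from every starting point, every centered sequence satisfies

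$$
\kappa/\tau\to0,\qquad\langle c,x\rangle/\tau\to v .
$$

We first build a comparison triple $(\tilde x,\tilde s,\tilde y)$ for large $t$. Put $\delta_l=3^{l^2}t^{kl}$ for $l\ge0$, and $\delta_l=3^{l^2}t^{(k+1)l}$ for $l\le0$. Then

$$
\delta_{l-1}\delta_{l+1}=9\delta_l^2\quad(l\neq0),\qquad \delta_{-i}\delta_j\ge t\quad(1\le i<j\le k). \tag{12}
$$

Let $X$ be symmetric with $X_{ll}=\delta_l$ for all $l$, with $X_{l-1,l+1}=\delta_l$ for $0<|l|<k$, with $X_{-i,j}=1$ for $1\le i<j\le k$, and with all other entries zero. Let $Y$ be the indicator matrix of $\{i>j\}$, and take $W_1=I_k$ and $W_2=Y^TY$. This defines $\tilde x$.

For the dual, put $\sigma_l=t^{-1/4}\delta_{-l}$. Use the multiplier $-\sigma_l$ for the equation containing $X_{ll}$, for $-k\le l<k$. Use $-YY^T$ for $W_1=I_k$, and $2Y_{ij}$ for the last equations in (5). This defines $\tilde y$. Let $\tilde s$ be $c-A^*\tilde y$ with $\sigma_kE_{kk}$ added to the first block. Its second block is

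$$
\begin{pmatrix}YY^T&-Y\\-Y^T&I_k\end{pmatrix}\succeq0 .
$$

Scale the first blocks of $\tilde x$ and $\tilde s$ to have unit diagonal. By (12), each row has at most two off-diagonal entries of modulus $1/3$ or $1/6$, and all others tend to zero. So both blocks are positive definite for large $t$. The triple has norm $O(t^{k^2})$ and residuals $O(t^{-k^2-k})$, and both of its objective values tend to $v$.

Now take a centered sequence. Define $t$ by $t^{k^2+k/2}=\mu^{-1/2}$, and put $\beta=\sqrt\mu/\tau$. The comparison triple then has norm $o(\mu^{-1/2})$ and residuals $o(\mu^{1/2})$. Applying (2) to $(x/\tau,\tilde s,\tilde y)$ and to $(\tilde x,s/\tau,y/\tau)$ gives

$$
\langle c,x\rangle/\tau\ge v-o(1+\beta),\qquad\langle b,y\rangle/\tau\le v+o(1+\beta).
$$

By (11), it follows that $\gamma\beta^2\le\kappa/\tau\le o(1+\beta)$. Hence $\beta\to0$ and $\kappa/\tau\to0$, and both objective values tend to $v$. The residuals and the complementarity of the reported triple also tend to zero, although $v$ is the midpoint of the gap.

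## 6 Conclusions

Primal and dual regularization do not commute, and for feasible pairs the two optimal values are only the extreme outcomes of mixing them. With optimal certificates, the outcomes are ordered by Young diagrams and can be exponentially many. With arbitrary certificates and a symmetric cone, they are exactly the numbers that pass a cancellation-free optimality test at every tolerance. This describes the wrong answers such a test can accept at all tolerances: each is the exact answer to a problem regularized in some order.

Our results concern exact steps and limits, and they do not remove the numerical obstacles reported in [13]. Two questions remain open. The first is which nonsymmetric cones satisfy Theorem 3. The second is how many values optimal certificates can produce for an SDP of order $n$; Theorem 2 gives a lower bound of order $2^{n/2}/\sqrt n$.
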